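\documentclass{article}

\usepackage{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\top}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\avg}[2]{\langle #1\rangle_{#2}}

\theoremstyle{plain}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{auxiliary}[definition]{Auxiliary Result}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\title{On Sharp Dvoretzky--Kiefer--Wolfowitz and McDiarmid Inequalities\\ under Approximate Tensorization of Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

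\begin{document}

\maketitle

\begin{abstract}
Suppose that the joint law of $n$ real observations satisfies approximate tensorization of entropy (ATE) with constant $\kappa$. We prove that their empirical distribution function deviates from its mean by at least $r$ in supremum norm with probability at most $2000\exp(-2nr^2/\kappa)$, for arbitrary marginals. This improves the bound $\frac4r\exp(-nr^2/(2\kappa))$ that \citet{roth} obtained for continuous marginals: the exponent is four times larger and the rate $\sqrt{\kappa/n}$ holds without a logarithm. For every $\kappa\ge1$ we construct measures showing that, as a function of $nr^2/\kappa$, the new bound is optimal up to the numerical factor. For observations in $\R^d$ we obtain the same exponent together with the optimal prefactor $C_d(1+nr^2/\kappa)^{d-1}$. One ingredient is a truncated Herbst argument, which also strengthens McDiarmid's inequality under ATE to a comparison with the Gaussian tail function.
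\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Confidence bands, quantile estimates and goodness-of-fit tests all rest on the uniform closeness of the empirical cumulative distribution function (CDF) to its mean. For observations $X_1,\dots,X_n$ in $\R^d$, ordered coordinatewise, the relevant quantities are
\[
\hat F_n(x):=\frac1n\sum_{i=1}^n\one\{X_i\le x\},\qquad \bar F(x):=\E[\hat F_n(x)],\qquad D_n:=\sup_{x\in\R^d}|\hat F_n(x)-\bar F(x)|.
\]
For an i.i.d.\ real sample, the tail of $D_n$ is described by the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality, in which neither constant can be improved.

\begin{theorem}[DKW Inequality; \citealp{dkw,massart}]
If $X_1,\dots,X_n$ are i.i.d.\ and real, then $\P(D_n\ge r)\le2\exp(-2nr^2)$ for all $r>0$.
\end{theorem}

We study dependent samples and measure their dependence by the following property, which goes back to \citet{marton} and \citet{cmt}. Write $\Ent(f):=\E[f\log f]-\E[f]\log\E[f]$, and write $\Ent_i(f)$ for the same functional under the conditional law of $X_i$ given all other observations.

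\begin{definition}[Approximate Tensorization of Entropy]
The law $\nu$ of $X=(X_1,\dots,X_n)$ satisfies $\kappa$-ATE, where $\kappa\ge1$, if every $f=f(X)\ge0$ with $f\log f$ integrable obeys
\[
\Ent(f)\le\kappa\sum_{i=1}^n\E[\Ent_i(f)].
\]
\end{definition}

Product measures satisfy $1$-ATE. By \citet[Lemma 2.4 and Theorem 3.1]{alz}, a density proportional to $e^{-V}$ on $\R^n$ with $0\prec\alpha I_n\preceq\nabla^2V\preceq\beta I_n$ satisfies $(\beta/\alpha)$-ATE. \citet{roth} pointed out that the entropy method then yields the inequality of \citet{mcdiarmid} with the variance proxy multiplied by $\kappa$; see \citet{zv} for another approach to the Gaussian case. Roth's main application is the following bound.

\begin{theorem}[DKW-type Inequality under ATE; \citealp{roth}]\label{thm:roth}
Let $d=1$, let $\nu$ satisfy $\kappa$-ATE and let $\bar F$ be continuous. Then, for all $r>0$,
\[
\P(D_n\ge r)\le\frac4r\exp\Big(-\frac{nr^2}{2\kappa}\Big).
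\]
\end{theorem}

For fixed $\kappa$ this gives the rate $\sqrt{\log(n)/n}$, and for $\kappa=1$ its exponent is a quarter of the classical one. This leaves a question open:
\begin{center}
\textit{Under $\kappa$-ATE, does $D_n$ obey the tail bound of an i.i.d.\ sample of size $n/\kappa$?}
\end{center}
Our main result, Theorem \ref{thm:dkw}, says that it does up to a numerical factor. For $d=1$, with no condition on the marginals,
\begin{equation}\label{eq:main}
\P(D_n\ge r)\le2000\exp\Big(-\frac{2nr^2}{\kappa}\Big).
\end{equation}
Theorem \ref{thm:multi} extends this to $\R^d$, and Theorem \ref{thm:opt} gives matching lower bounds for every $\kappa$.

DKW-type bounds are known under several other dependence conditions. \citet{bg} assume a log-Sobolev inequality and a Lipschitz $\bar F$ and obtain an exponent of order $nr^3$. Markov chains are treated by \citet{kw} and \citet{jerison}. Recently, \citet{clw} proved uniform convergence over all VC classes for samples with a common marginal and Dobrushin coefficient $a<1$. For half-lines, their Theorem 1.1 gives the tail bound $\exp(-2(r\sqrt{n(1-a)}-C)_+^2)$. It has the optimal leading term, but the shift by $C$ costs a factor that is exponential in $r\sqrt{n(1-a)}$. Their hypothesis is also of a different kind. It excludes every non-degenerate Gaussian vector with correlated entries, because unbounded conditional means force a total variation influence equal to one.

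The same exponential loss occurs whenever one bounds $\E[D_n]$ and then concentrates $D_n$ around its mean. For i.i.d.\ samples, \citet{tal94} avoids it by cutting the index set into small pieces and using that only sets of measure close to $1/2$ have nearly maximal variance. We follow this plan, but symmetrization and binomial estimates are not available under ATE. We replace them by three arguments:
\begin{enumerate}
\item A halving recursion bounds the mean of a local maximum of the empirical process using only variances (Lemma \ref{lem:mean}).
\item The leave-one-out increments of a local maximum determine how much smaller its variance proxy is than the worst case (Lemmas \ref{lem:sensitive} and \ref{lem:location}).
\item A Herbst argument for a truncated variable recovers the factor that Chernoff's bound loses (Lemma \ref{lem:trunc}).
\end{enumerate}
The last factor is the ``missing factor'' of \citet{tal95}. For martingales, and hence for functions of independent variables, it was recovered by \citet{pinelis}, among others. Theorem \ref{thm:mcd} recovers it in McDiarmid's inequality under ATE.

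\subsection{Organization}

Section \ref{sec:mcd} proves the Gaussian tail version of McDiarmid's inequality and the truncated Herbst argument behind it. Section \ref{sec:ate} establishes ATE for the measures used in our lower bounds. Section \ref{sec:dkw} contains the DKW-type inequalities and their optimality, and Section \ref{sec:conclusion} lists what remains open.

\subsection{Notation}

Observations take values in a standard Borel space $\mathcal X$, and all functions are measurable. The vector $X_{-i}$ is $X$ without its $i$-th entry, and $\E_i:=\E[\,\cdot\,|X_{-i}]$. A function $f:\mathcal X^n\to\R$ has \emph{bounded differences} $c=(c_1,\dots,c_n)$ if changing its $i$-th argument changes its value by at most $c_i$. The standard normal density and tail function are $\varphi$ and $\bar\Phi$. We put $x_+:=\max(x,0)$ and $\avg{q}{s}:=\frac1s\int_0^sq(t)\,dt$. For a measurable set $A$ let
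\[
N(A):=\sum_{i=1}^n\one_A(X_i),\qquad \bar\nu(A):=\frac1n\E[N(A)],\qquad S(A):=N(A)-n\bar\nu(A).
\]
We use the variational inequality for entropy \citep[Chapter 4]{blm}: for $f\ge0$ and bounded $H$,
\begin{equation}\label{eq:dual}
\E[fH]\le\Ent(f)+\E[f]\log\E[e^H].
\end{equation}

\section{McDiarmid's Inequality}\label{sec:mcd}

\subsection{McDiarmid's with Gaussian Tails}

We first recall the usual Herbst argument (\citealp[Chapter 6]{blm}; \citealp[Section 2]{roth}). For bounded $Y$ and $\psi(s):=\log\E[e^{sY}]$,
\begin{equation}\label{eq:herbst}
s^2\Big(\frac{\psi(s)}s\Big)'=s\psi'(s)-\psi(s)=\frac{\Ent(e^{sY})}{\E[e^{sY}]},\qquad \lim_{s\downarrow0}\frac{\psi(s)}s=\E[Y].
\end{equation}
Suppose that $Y=f(X)$ has bounded differences $c$, and let $\sigma^2:=\kappa\|c\|_2^2/4$. Then $\kappa$-ATE and Hoeffding's lemma bound the entropy ratio by $s^2\sigma^2/2$, so that
\begin{equation}\label{eq:mono}
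s\mapsto\frac{\psi(s)}s-\frac{\sigma^2s}2\quad\text{is non-increasing on $(0,\infty)$ and at most $\E[Y]$.}
\end{equation}
Chernoff's bound turns this into $\P(Y-\E[Y]\ge u\sigma)\le e^{-u^2/2}$. The next theorem gains a factor of order $u$.

\begin{theorem}[McDiarmid's Inequality with Gaussian Tails]\label{thm:mcd}
Let $X\sim\nu$ satisfy $\kappa$-ATE, let $f$ have bounded differences $c\ne0$, and put $\sigma^2:=\kappa\|c\|_2^2/4$. Then, for all $u\ge0$,
\[
\P\big(f(X)-\E[f(X)]\ge u\sigma\big)\le18\,\bar\Phi(u).
\]
\end{theorem}

\begin{remark}
For every $\kappa$ this is optimal up to the factor $18$, by Theorem \ref{thm:opt}.
\end{remark}

\begin{proof}
Let $Y:=(f(X)-\E[f(X)])/\sigma$, and recall that $\varphi(u)\le(u+1/u)\bar\Phi(u)$. For $u\le1$ the claimed bound exceeds one. For $1\le u\le7$ it follows from Chernoff's bound, as $\sqrt{2\pi}(7+1/7)<18$.

For $u>7$ write $u=t+1/t$ with $t>6.8$. By \eqref{eq:mono}, Lemma \ref{lem:trunc} below applies with $\lambda_0=0$ and $h=1/t$. The function $\chi(\lambda):=\lambda_+^2h/(4+2\lambda_+h)$ is convex on $\R$, and $e^{\lambda t-\lambda^2/2}=\varphi(\lambda-t)/\varphi(t)$. By Jensen's inequality, the integral in that lemma is at least $\chi(t)/\varphi(t)=t/(6\varphi(t))$. Since $t^2>46$,
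\[
\P(Y\ge u)\le\frac{6\varphi(t)}t=6e^{1+1/(2t^2)}\frac{\varphi(u)}t\le6e^{1+1/(2t^2)}\Big(1+\frac2{t^2}\Big)\bar\Phi(u)\le18\,\bar\Phi(u).\qedhere
\]
\end{proof}

\subsection{Refined Hoeffding Lemma and Truncated Herbst Argument}

We need to know when Hoeffding's lemma is not tight. For $s>0$ and $q\in[0,1]$ define
\[
k(s,q):=sq+\log(1-q+qe^{-s}),\qquad q^\star(s):=\frac1{1-e^{-s}}-\frac1s.
\]
The function $k(s,\cdot)$ is strictly concave and vanishes at $0$ and $1$. Its maximizer is $q^\star(s)\in(0,1)$.

\begin{lemma}[Refined Hoeffding Lemma]\label{lem:hoeffding}
If $V$ is a random variable in $[0,1]$ and $q=\E[Ve^{sV}]/\E[e^{sV}]$, then $\Ent(e^{sV})\le k(s,q)\E[e^{sV}]$. Moreover, for all $s>0$ and $q\in[0,1]$:
\begin{enumerate}
\item[(a)] $k(s,q)\le\max_{\theta\in[0,1]}(\theta s-2\theta^2)\le s^2/8$;
\item[(b)] $k(s,q)\le\frac{s^2}8\big(1-(q-q^\star(s))^2\big)$;
\item[(c)] $k(s,q)\le qs^2/2$;
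\item[(d)] $1/2\le q^\star(s)\le1/2+s/12$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tilde\E$ be the expectation under the tilt by $e^{sV}$. Then $\Ent(e^{sV})/\E[e^{sV}]=sq+\log\tilde\E[e^{-sV}]$, and the first claim follows from $e^{-sV}\le1-V+Ve^{-s}$.

(a) With $q_s:=qe^{-s}/(1-q+qe^{-s})$ we have $\partial_sk=q-q_s\le1$ and $\partial_s^2k=q_s(1-q_s)\le1/4$. Both $k$ and $\partial_sk$ vanish at $s=0$. Hence $k(s,q)\le\int_0^s\min(t/4,1)\,dt$, which equals the stated maximum.

(b) Let $\ell(y):=y-\log(1+y)$ and $q^\star=q^\star(s)$. Substituting the formula for $q^\star$ gives
\[
k(s,q)=k(s,q^\star)-\ell\big(s(q^\star-q)\big).
\]
At $q=0$ this reads $k(s,q^\star)=\ell(sq^\star)$. The ratio $\ell(y)/y^2=\int_0^1\frac{t}{1+ty}\,dt$ decreases on $(-1,\infty)$, so
\[
\ell\big(s(q^\star-q)\big)\ge\ell(sq^\star)\,\frac{(q-q^\star)^2}{(q^\star)^2}\ge k(s,q^\star)(q-q^\star)^2.
\]
It remains to use $k(s,q^\star)\le s^2/8$ and $|q-q^\star|\le1$.

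(c) We have $k(s,q)\le q(s-1+e^{-s})\le qs^2/2$.

(d) This follows from $q^\star(s)-\frac12=\frac12(\coth\frac s2-\frac2s)$ and $0\le\coth x-1/x\le x/3$ for $x>0$.
\end{proof}

We now run the Herbst argument on $\min(Y,t)$ in place of $Y$. On the event that $Y$ is somewhat larger than $t$, truncation reduces every conditional entropy. The probability of this event therefore enters the differential inequality with a negative sign.

\begin{lemma}[Truncated Herbst Argument]\label{lem:trunc}
Let $X\sim\nu$ satisfy $\kappa$-ATE and let $Y=f(X)$ have bounded differences $c$ with $\kappa\|c\|_2^2=4$. Suppose that $\lambda_0\ge0$ and that $\E[e^{\lambda Y}]\le e^{\lambda^2/2}$ for all $\lambda\ge\lambda_0$. Then, for all $t\in\R$ and $h>0$,
\[
\P(Y\ge t+h)\int_{\lambda_0}^\infty\frac{\lambda^2h}{4+2\lambda h}\,e^{\lambda t-\lambda^2/2}\,d\lambda\le1.
\]
\end{lemma}

\begin{proof}
Let $W:=\min(Y,t)$, $\mathcal E:=\{Y\ge t+h\}$ and $\eta:=\lambda h/(2+\lambda h)$ for $\lambda>0$. We claim that
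\begin{equation}\label{eq:fibre}
\Ent_i(e^{\lambda W})\le\frac{\lambda^2c_i^2}8\,\E_i\big[e^{\lambda W}(1-\eta\one_{\mathcal E})\big].
\end{equation}
Fix $X_{-i}$. As a function of $X_i$, the variable $W$ ranges in an interval of length at most $c_i$. So if $\mathcal E$ has conditional probability zero, \eqref{eq:fibre} follows from Lemma \ref{lem:hoeffding}(a). Otherwise $Y\ge t+h-c_i$ for all values of $X_i$, and $W$ ranges in an interval of length at most $(c_i-h)_+$. If $c_i\le h$, the entropy vanishes. If $c_i>h$, Lemma \ref{lem:hoeffding}(a) and $\theta\ge\theta^2$ give
\[
\frac{\Ent_i(e^{\lambda W})}{\E_i[e^{\lambda W}]}\le\max_{\theta\in[0,1]}\big(\theta\lambda c_i-(2+\lambda h)\theta^2\big)\le\frac{\lambda^2c_i^2}{4(2+\lambda h)}=(1-\eta)\frac{\lambda^2c_i^2}8.
\]
This proves \eqref{eq:fibre}.

Put $G(\lambda):=\E[e^{\lambda W}]$. Since $W=t$ on $\mathcal E$, ATE and \eqref{eq:fibre} yield
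\[
\lambda G'-G\log G\le\frac{\lambda^2}2\big(G-\eta e^{\lambda t}\P(\mathcal E)\big).
\]
In terms of $g(\lambda):=e^{-\lambda^2/2}G(\lambda)$, this is
\[
g'\le\frac{g\log g}\lambda-\frac{\lambda\eta}2\,e^{\lambda t-\lambda^2/2}\,\P(\mathcal E).
\]
As $W\le Y$, we have $0<g\le1$ on $[\lambda_0,\infty)$, and so $g\log g\le0$ there. Integrating over this half-line proves the lemma, because $g$ can decrease by at most one.
\end{proof}

In Section \ref{sec:dkw} we use the lemma in the following form.

\begin{corollary}[Chernoff's Bound with the Missing Factor]\label{cor:chernoff}
Let $X\sim\nu$ satisfy $\kappa$-ATE and let $Y=f(X)$ have bounded differences $c$ with $\kappa\|c\|_2^2=4$. If $\E[e^{uY}]\le Ke^{u^2/2}$ for some $u>0$ and $K\ge1$, then
\[
\P(Y\ge u)\le12.4\,e^{0.8\beta}\,\frac Ku\,e^{-u^2/2},\qquad\text{where }\beta:=\frac{\log K+3/4}u.
\]
\end{corollary}

\begin{proof}
By \eqref{eq:mono}, the variable $Y-\log(K)/u$ satisfies the hypothesis of Lemma \ref{lem:trunc} with $\lambda_0=u$. Take $h=3/(4u)$ and $t=u-\beta$, so that the event in the lemma is $\{Y\ge u\}$. For $\lambda\ge u$ we have $\lambda^2h/(4+2\lambda h)\ge3u/22$. By Jensen's inequality for the half-normal law,
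\[
\int_u^\infty e^{\lambda t-\lambda^2/2}d\lambda=e^{u^2/2-u\beta}\int_0^\infty e^{-\beta s-s^2/2}ds\ge\frac{e^{u^2/2}}{e^{3/4}K}\sqrt{\frac\pi2}\,e^{-\beta\sqrt{2/\pi}}.
\]
Finally, $\frac{22}3e^{3/4}\sqrt{2/\pi}<12.4$ and $\sqrt{2/\pi}<0.8$.
\end{proof}

\section{Approximate Tensorization of Entropy}\label{sec:ate}

For the lower bounds we need measures that satisfy $\kappa$-ATE and whose whole empirical process is inflated by almost $\sqrt\kappa$. We obtain them by drawing an i.i.d.\ sample from a density that is itself randomly perturbed at scale $n^{-1/2}$.

\subsection{ATE for Mixtures of Product Measures}

Let $U$ be the uniform law on $[0,1]^d$, and let $1,\xi_1,\xi_2,\dots$ be an orthonormal basis of $L^2(U)$ consisting of bounded functions. Fix an integer $m\ge1$ and $R,\tau>0$, and put $\xi:=(\xi_1,\dots,\xi_m)\T$. Let $\pi$ be the law $\mathcal N(0,\tau I_m)$ conditioned on the cube $Q:=[-R,R]^m$. Define
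\[
dp_\theta\propto\exp(\theta\T\xi/\sqrt n)\,dU,\qquad \nu_n:=\int_Qp_\theta^{\otimes n}\,d\pi(\theta).
\]

\begin{theorem}[ATE for Mixtures]\label{thm:mixture}
If $\kappa>1+\tau$, then $\nu_n$ satisfies $\kappa$-ATE for all sufficiently large $n$.
\end{theorem}

\begin{remark}
The proof splits the entropy along the mixing variable, as in \citet{bb}. We restrict $\theta$ to a cube so that only tilts of order $n^{-1/2}$ per observation matter. This is what gives the asymptotically exact constant.
\end{remark}

\begin{proof}
Put $\rho:=\kappa-1>\tau$ and $T:=n^{-1/2}\sum_i\xi(X_i)$. Write $\E_\theta$ and $\Ent_\theta$ for expectation and entropy under $p_\theta^{\otimes n}$. This measure has density $\exp(\theta\T T-\Lambda_n(\theta))$ with respect to $U^{\otimes n}$, where $\Lambda_n$ is the log-normalizer. The Hessian $\nabla^2\Lambda_n(\theta)$ is the covariance of $\xi$ under $p_\theta$, so it tends to $I_m$ uniformly on compact sets. Take $n$ so large that $\nabla^2\Lambda_n\preceq(\rho/\tau)I_m$ on $(1+2/\rho)Q$. Taylor's formula then gives
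\[
\rho\log\E_\theta\big[e^{z\T(T-\E_\theta[T])/\rho}\big]\le\frac{\|z\|_2^2}{2\tau}\qquad\text{for }\theta\in Q,\ z\in2Q.
\]
By truncation and dominated convergence, it suffices to treat $f$ bounded away from $0$ and $\infty$. The function $g(\theta):=\E_\theta[f]$ is smooth and positive, and $\nabla g(\theta)=\E_\theta[f\,(T-\E_\theta[T])]$. By \eqref{eq:dual},
\[
z\T\nabla g(\theta)-g(\theta)\frac{\|z\|_2^2}{2\tau}\le\rho\Ent_\theta(f)\qquad\text{for }\theta\in Q,\ z\in2Q.
\]
Auxiliary Result \ref{aux:lsi} now shows that $\Ent_\pi(g)\le\rho\int\Ent_\theta(f)\,d\pi$. Let $\Theta\sim\pi$ denote the mixing variable. Since $p_\theta^{\otimes n}$ satisfies $1$-ATE,
\[
\Ent_{\nu_n}(f)=\Ent_\pi(g)+\int\Ent_\theta(f)\,d\pi\le\kappa\int\Ent_\theta(f)\,d\pi\le\kappa\sum_{i=1}^n\E[\Ent(f\,|\,\Theta,X_{-i})].
\]
By Jensen's inequality for $x\log x$, removing $\Theta$ from the conditioning can only increase each summand.
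\end{proof}

\subsection{Fluctuations of the Mixtures}

Let $B$ be the centered Gaussian process indexed by Borel sets with covariance $U(A\cap A')-U(A)U(A')$. Let $\mathcal M_n(\kappa)$ be the set of laws on $(\R^d)^n$ that satisfy $\kappa$-ATE.

\begin{lemma}[Inflated Gaussian Limit]\label{lem:limit}
For all $\kappa\ge1$, Borel sets $A_1,\dots,A_p$ and open sets $O\subseteq\R^p$,
\[
\liminf_{n\to\infty}\sup_{\nu\in\mathcal M_n(\kappa)}\P\Big(\big(S(A_l)/\sqrt{\kappa n}\big)_{l\le p}\in O\Big)\ge\P\big((B(A_l))_{l\le p}\in O\big).
\]
\end{lemma}

\begin{proof}
For $\kappa=1$ use $U^{\otimes n}$ and the central limit theorem. For $\kappa>1$ use $\nu_n$ with $\tau<\kappa-1$. Uniformly in $\theta\in Q$,
\[
p_\theta(A)=U(A)+n^{-1/2}\,\theta\T\!\int_A\xi\,dU+O(1/n).
\]
As $\pi$ is centered, $\bar\nu(A)=U(A)+O(1/n)$. Apply the Lindeberg central limit theorem conditionally on $\Theta$. It shows that the variables $S(A_l)/\sqrt n$ converge jointly in law to $B(A_l)+\Theta\T\int_{A_l}\xi\,dU$, with $\Theta$ independent of $B$. Now let $R\to\infty$, then $m\to\infty$, then $\tau\uparrow\kappa-1$. By Parseval's identity, the limit vector converges in law to $(\sqrt\kappa B(A_l))_{l\le p}$. The claim follows from Theorem \ref{thm:mixture} and the portmanteau theorem, applied to each of these limits.
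\end{proof}

\section{DKW-type Inequalities}\label{sec:dkw}

In the first three subsections, $X\sim\nu$ on $(\R^d)^n$ satisfies $\kappa$-ATE and $\sigma^2:=\kappa n/4$.

\subsection{Local Maxima of the Empirical Process}

\begin{definition}[Level, Width and Windows]
For a non-empty finite family $J$ of Borel sets, let $A_J:=\bigcap_{A\in J}A$ and $\Delta_J:=\bigcup_{A\in J}A\setminus A_J$. Its level, width and maximum are
\[
a_J:=\bar\nu(A_J),\qquad\omega_J:=\bar\nu(\Delta_J),\qquad Z_J:=\max_{A\in J}S(A).
\]
We call $J$ a window if its members are all orthants $(-\infty,x]$, or all complements of such orthants. In both cases $x$ is called the corner of the set.
\end{definition}

The leave-one-out increments of $Z_J$ are
\[
w_i^J:=Z_J-\max_{A\in J}\big(S(A)-\one_A(X_i)\big).
\]
The subtracted maximum depends only on $X_{-i}$, and
\begin{equation}\label{eq:w}
\one_{A_J}(X_i)\le w_i^J\le\one_{A_J}(X_i)+\one_{\Delta_J}(X_i)\le1.
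\end{equation}
In particular, $Z_J$ has bounded differences $(1,\dots,1)$, so \eqref{eq:mono} applies to $\psi_J(s):=\log\E[e^{sZ_J}]$.

\begin{lemma}[Mean of a Local Maximum]\label{lem:mean}
Let $\gamma:=1+1/\sqrt2$ and $L_d:=\lceil d\log_2(2d)\rceil$, so that $L_1=1$. Every window $J$ satisfies
\[
\E[Z_J]\le\gamma L_d\sqrt{\kappa n\,\omega_J}.
\]
\end{lemma}

\begin{remark}
The proof uses only that $\Var(g)\le\kappa\sum_i\E[\Var(g|X_{-i})]$ for bounded $g$. This follows from ATE by testing with $1+\varepsilon g$ and letting $\varepsilon\to0$. By monotone convergence, this variance inequality alone already gives $\E[D_n]\le2\gamma L_d\sqrt{\kappa/n}$.
\end{remark}

\begin{proof}
Let $J',J''\subseteq J$ be non-empty. Up to a function of $X_{-i}$, the difference $Z_{J'}-Z_{J''}$ equals $w_i^{J'}-w_i^{J''}$. By \eqref{eq:w}, the latter is at most $\one_{\Delta_J}(X_i)$ in absolute value. Hence $\Var(Z_{J'}-Z_{J''})\le\kappa n\omega_J$. Centered variables $V,V'$ satisfy $\E[\max(V,V')]=\frac12\E|V-V'|$, and therefore
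\begin{equation}\label{eq:merge}
\E[Z_{J'\cup J''}]\le\max\big(\E[Z_{J'}],\E[Z_{J''}]\big)+\tfrac12\sqrt{\kappa n\omega_J}.
\end{equation}

We argue by induction on the cardinality of $J$. If $\omega_J=0$, which includes singletons, then all $S(A)$ with $A\in J$ agree almost surely and $\E[Z_J]=0$.

If $\omega_J>0$, put $G_l(t):=\bar\nu(\{z\in\Delta_J:z_l\le t\})$ for $l\le d$, and partition $[0,\omega_J]$ into $2d$ intervals of equal length. Group the members of $J$ according to which intervals contain $G_1(x_1),\dots,G_d(x_d)$, where $x$ is the corner. There are at most $(2d)^d\le2^{L_d}$ groups. Let $\underline x$ and $\overline x$ be the coordinatewise minimum and maximum of the corners in a group $J'$. Every $z\in\Delta_{J'}$ lies in $\Delta_J$ and satisfies $\underline x_l<z_l\le\overline x_l$ for some $l$. Thus
\[
\omega_{J'}\le\sum_{l=1}^d\big(G_l(\overline x_l)-G_l(\underline x_l)\big)\le\omega_J/2.
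\]
In particular $J'\ne J$, so the induction hypothesis applies to $J'$. Merging the groups in pairs, in at most $L_d$ rounds, we obtain from \eqref{eq:merge} that
\[
\E[Z_J]\le\Big(\frac\gamma{\sqrt2}+\frac12\Big)L_d\sqrt{\kappa n\omega_J}=\gamma L_d\sqrt{\kappa n\omega_J}.\qedhere
\]
\end{proof}

The variance proxy of $Z_J$ is governed by its average increment under the tilted law,
\[
q_J(s):=\frac1n\sum_{i=1}^n\tilde\E_s[w_i^J],\qquad\text{where }\tilde\E_s[\,\cdot\,]:=\frac{\E[\,\cdot\;e^{sZ_J}]}{\E[e^{sZ_J}]}.
\]

\begin{lemma}[Variance-Sensitive Herbst Argument]\label{lem:sensitive}
For every non-empty finite family $J$ of Borel sets and all $s>0$,
\begin{align}
s\psi_J'(s)-\psi_J(s)&\le\kappa n\,k(s,q_J(s)),\label{eq:ode}\\
\psi_J(s)&\le s\E[Z_J]+\frac{s^2\sigma^2}2\Big(1-\big(\avg{q_J}s-\avg{q^\star}s\big)^2\Big).\label{eq:deficit}
\end{align}
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:hoeffding} to $V=w_i^J$, conditionally on $X_{-i}$. By homogeneity of entropy,
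\[
\Ent_i(e^{sZ_J})\le k\big(s,\tilde\E_s[w_i^J|X_{-i}]\big)\,\E_i[e^{sZ_J}].
\]
ATE and \eqref{eq:herbst} bound the left side of \eqref{eq:ode} by $\kappa\sum_i\tilde\E_s[k(s,\tilde\E_s[w_i^J|X_{-i}])]$. Concavity of $k(s,\cdot)$ then gives \eqref{eq:ode}. By Lemma \ref{lem:hoeffding}(b),
\[
\Big(\frac{\psi_J(s)}s\Big)'\le\frac{\sigma^2}2\Big(1-\big(q_J(s)-q^\star(s)\big)^2\Big).
\]
Integration and Jensen's inequality give \eqref{eq:deficit}.
\end{proof}

It remains to locate $q_J$. The upper bound in part (a) below is a self-bounding property in the sense of \citet[Chapter 6]{blm}. For nested sets it has a matching lower bound.

\begin{lemma}[Location of the Average Increment]\label{lem:location}
Let $J$ be a window and $s>0$.
\begin{enumerate}
\item[(a)] If $d=1$, then $a_J\le q_J(s)-\psi_J'(s)/n\le a_J+\omega_J$.
\item[(b)] For every $d$, we have $|q_J(s)-\psi_J'(s)/n-a_J|\le3\omega_J+\kappa^2s^2/8$.
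\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $\psi_J'(s)=\tilde\E_s[Z_J]$, it suffices to show that, pointwise,
\[
Z_J+na_J\le\sum_{i=1}^nw_i^J\le Z_J+n(a_J+\omega_J).
\]
If $A$ attains $Z_J$, then $w_i^J\le\one_A(X_i)$. Hence $\sum_iw_i^J\le N(A)=Z_J+n\bar\nu(A)$, which gives the upper bound.

For the lower bound, note that $J$ is totally ordered by inclusion. For $\theta\in(0,1)$ let $A_\theta$ be the smallest $A\in J$ with $S(A)>Z_J-\theta$. If $X_i\in A_\theta$, then every such $A$ contains $X_i$, and so $w_i^J\ge\theta$. The integer $\#\{i:w_i^J\ge\theta\}$ is therefore at least $N(A_\theta)>Z_J+na_J-\theta$. Consequently,
\[
\sum_{i=1}^nw_i^J=\int_0^1\#\{i:w_i^J\ge\theta\}\,d\theta\ge\int_0^1\lceil Z_J+na_J-\theta\rceil\,d\theta=Z_J+na_J.
\]

(b) By \eqref{eq:w} and the definition of $Z_J$, both $\sum_iw_i^J$ and $Z_J+na_J$ lie between $N(A_J)-n\omega_J$ and $N(A_J)+N(\Delta_J)$. The quantity to be bounded is thus at most $\omega_J+\tilde\E_s[N(\Delta_J)]/n$.

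Let $\Lambda(t):=\log\E[e^{tN(\Delta_J)}]$. For the family $\{\Delta_J\}$, the average increment at tilt $t$ is $\Lambda'(t)/n$. So \eqref{eq:ode} and Lemma \ref{lem:hoeffding}(c) give $(\Lambda(t)/t)'\le\kappa\Lambda'(t)/2$. Integrating over $(0,1/\kappa]$ yields $\kappa\Lambda(1/\kappa)\le2n\omega_J$. Now apply \eqref{eq:dual} with $f=e^{sZ_J}$ and $H=N(\Delta_J)/\kappa$:
\[
\tilde\E_s[N(\Delta_J)]\le\kappa\big(s\psi_J'(s)-\psi_J(s)\big)+\kappa\Lambda(1/\kappa)\le\frac{n\kappa^2s^2}8+2n\omega_J.\qedhere
\]
\end{proof}

\subsection{Real-Valued Observations}

\begin{theorem}[Sharp DKW Inequality under ATE]\label{thm:dkw}
Let $X\sim\nu$ on $\R^n$ satisfy $\kappa$-ATE. Then, for all $r>0$,
\[
\P\Big(\sup_{x\in\R}|\hat F_n(x)-\bar F(x)|\ge r\Big)\le\min\Big\{2000,\;74+216\,r\sqrt{n/\kappa}\Big\}\exp\Big(-\frac{2nr^2}\kappa\Big).
\]
\end{theorem}

\begin{remark}
For $r\le1/2$ the right side is at most the fourth power of the bound in Theorem \ref{thm:roth}. The theorem gives a confidence band for $\bar F$ of level $1-\varepsilon$ and half-width $\sqrt{\kappa\log(2000/\varepsilon)/(2n)}$. It applies with $\kappa=\beta/\alpha$ to $\alpha$-strongly log-concave and $\beta$-log-smooth measures, by the result of \citet{alz} quoted in the introduction.
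\end{remark}

\begin{proof}
\emph{Step 1: Reduction to windows.} This step is valid for every $d$. We may assume $r\le1$. Put
\begin{equation}\label{eq:param}
\lambda:=\frac{4r}\kappa,\qquad u:=\lambda\sigma=\frac{nr}\sigma,\qquad\text{so that}\qquad\frac{u^2}2=\frac{2nr^2}\kappa,\qquad n\lambda=\frac{u^2}r\ge u^2.
\end{equation}
By right-continuity, $D_n$ is a supremum over rational points. Exhausting these by finite sets and using $-S(A)=S(A^c)$, we get
\[
\P(D_n>r)\le2\sup_I\P(Z_I\ge u\sigma),
\]
where $I$ ranges over all windows. Our bounds are continuous in $r$, so they extend from $\P(D_n>r)$ to $\P(D_n\ge r)$. From now on, fix a window $I$.

\emph{Step 2: Small windows.} Let $\delta:=(\gamma u)^{-2}$. Partition $I$ into the non-empty families among
\[
J_j:=\{A\in I:j\delta\le\bar\nu(A)<(j+1)\delta\},\qquad j=0,1,2,\dots
\]
The sets are nested, so $j\delta\le a_{J_j}\le a_{J_j}+\omega_{J_j}\le(j+1)\delta$. Lemma \ref{lem:mean} gives $\lambda\E[Z_{J_j}]\le2\gamma u\sqrt\delta=2$. Define the deficit
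\[
y_j:=2+u^2/2-\psi_{J_j}(\lambda).
\]
By \eqref{eq:deficit}, we have $y_j\ge0$ and $|\avg{q_{J_j}}\lambda-\avg{q^\star}\lambda|\le\sqrt{2y_j}/u$. Averaging Lemma \ref{lem:location}(a) over $s\in(0,\lambda)$ gives
\[
j\delta\le\avg{q_{J_j}}\lambda-\frac{2+u^2/2-y_j}{n\lambda}\le(j+1)\delta.
\]

\emph{Step 3: Few windows have a small deficit.} Let $b:=\avg{q^\star}\lambda-(2+u^2/2)/(n\lambda)$, which does not depend on $j$. By Step 2 and $n\lambda\ge u^2$, the inequality $y_j\le y$ forces
\[
b-\delta-\frac{\sqrt{2y}}u\le j\delta\le b+\frac y{u^2}+\frac{\sqrt{2y}}u.
\]
Hence $\#\{j:y_j\le y\}\le2+\gamma^2(y+2u\sqrt{2y})$, and
\[
\sum_je^{-y_j}=\int_0^\infty e^{-y}\,\#\{j:y_j\le y\}\,dy\le2+\gamma^2\big(1+\sqrt{2\pi}\,u\big).
\]
Since $e^2(2+\gamma^2)<37$ and $e^2\gamma^2\sqrt{2\pi}<54$, we conclude that
\[
\E[e^{\lambda Z_I}]\le\sum_je^{\psi_{J_j}(\lambda)}\le Ke^{u^2/2},\qquad K:=37+54u.
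\]

\emph{Step 4: Removing the factor $u$.} Markov's inequality gives $\P(Z_I\ge u\sigma)\le Ke^{-u^2/2}$. As $u=2r\sqrt{n/\kappa}$, this proves the second bound in the minimum. For $u\le17.8$ it also proves the first, because then $K\le1000$.

For $u>17.8$ we apply Corollary \ref{cor:chernoff} to $Y=Z_I/\sigma$. Both $K/u$ and $\beta=(\log K+3/4)/u$ decrease in $u$, so $K/u\le56.1$ and $\beta\le0.44$. Therefore
\[
\P(Z_I\ge u\sigma)\le12.4\cdot56.1\cdot e^{0.352}\,e^{-u^2/2}\le1000\,e^{-u^2/2}.\qedhere
\]
\end{proof}

\subsection{Multivariate Observations}

For $d\ge2$ a polynomial prefactor is necessary even for i.i.d.\ samples \citep{ab}. The same power suffices under ATE.

\begin{theorem}[Multivariate DKW Inequality under ATE]\label{thm:multi}
There is a constant $C_d$, depending only on $d$, such that the following holds. If $X\sim\nu$ on $(\R^d)^n$ satisfies $\kappa$-ATE, then for all $r>0$,
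\[
\P(D_n\ge r)\le C_d\Big(1+\frac{nr^2}\kappa\Big)^{d-1}\exp\Big(-\frac{2nr^2}\kappa\Big).
\]
\end{theorem}

\begin{proof}
As in Step 1 above, let $r\le1$, define $\lambda$ and $u$ by \eqref{eq:param}, and fix a window $I$. We may assume $u\ge1$. The letter $C$ denotes positive constants that depend only on $d$ and may change from line to line.

\emph{Step 1: Small windows.} Let $\delta:=u^{-2}$, and let $\bar F_l$ be the CDF of the $l$-th coordinate under $\bar\nu$. Group the members of $I$ by the following integers, computed from their corner $x$:
\[
\lfloor\bar F_1(x_1)/\delta\rfloor,\ \dots,\ \lfloor\bar F_{d-1}(x_{d-1})/\delta\rfloor,\qquad j:=\lfloor\bar F(x)/\delta\rfloor.
\]
For each $j$ there are at most $(2u^2)^{d-1}$ groups. Fix a group $J$, and let $\underline x$ and $\overline x$ be the coordinatewise minimum and maximum of its corners. A corner $x$ with smallest last coordinate satisfies $\bar F(x)-\bar F(\underline x)\le(d-1)\delta$. A corner $x'$ with largest last coordinate satisfies $\bar F(\overline x)-\bar F(x')\le(d-1)\delta$. Thus $\omega_J\le\bar F(\overline x)-\bar F(\underline x)\le(2d-1)\delta$. Every $A\in J$ has $|\bar\nu(A)-a_J|\le\omega_J$, so for orthants and complements alike,
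\begin{equation}\label{eq:level}
|j\delta-\tfrac12|\le|a_J-\tfrac12|+2d\delta.
\end{equation}
Lemma \ref{lem:mean} gives $\lambda\E[Z_J]\le M:=2\gamma L_d\sqrt{2d}$. Define $y_J:=M+u^2/2-\psi_J(\lambda)\ge0$.

\emph{Step 2: A small deficit forces a level near $1/2$.} Let $s=\theta\lambda$ with $\theta\in\{1/12,1/72\}$. By \eqref{eq:mono},
\[
\frac{M-y_J}\lambda\le\frac{\psi_J(s)}s-\frac{\sigma^2s}2\le\frac M\lambda.
\]
Together with \eqref{eq:deficit} and \eqref{eq:param}, this yields
\[
\Big|\frac{\psi_J(s)}{ns}-\frac{\theta r}2\Big|\le\frac{M+y_J}{u^2},\qquad\big|\avg{q_J}s-\avg{q^\star}s\big|\le\frac{\sqrt{2y_J/\theta}}u.
\]
Next, average Lemma \ref{lem:location}(b) and Lemma \ref{lem:hoeffding}(d) over $(0,s)$. Since $r\le1\le\kappa$,
\[
\Big|\avg{q_J}s-\frac{\psi_J(s)}{ns}-a_J\Big|\le\frac{6d}{u^2}+2\theta^2r,\qquad0\le\avg{q^\star}s-\frac12\le\frac{\theta r}6.
\]
With $\varepsilon:=C(1+y_J)/u$, these four estimates combine to
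\[
\Big(\frac\theta3-2\theta^2\Big)r-\varepsilon\le\frac12-a_J\le\Big(\frac\theta2+2\theta^2\Big)r+\varepsilon.
\]
Taking $\theta=1/12$ on the left and $\theta=1/72$ on the right gives
\[
\frac r{72}-\varepsilon\le\frac12-a_J\le\frac r{100}+\varepsilon.
\]
Hence $r\le C\varepsilon$, and then $|a_J-1/2|\le C\varepsilon$. By \eqref{eq:level}, we obtain $u|j\delta-1/2|\le C(1+y_J)$.

\emph{Step 3: Summation.} It follows that
\[
e^{-u^2/2}\,\E[e^{\lambda Z_I}]\le\sum_Je^{M-y_J}\le e^{M+1}(2u^2)^{d-1}\sum_{j\in\mathbb Z}\exp\Big(-\frac{|j-u^2/2|}{Cu}\Big)\le Cu^{2d-1}.
\]
Apply Corollary \ref{cor:chernoff} to $Z_I/\sigma$ with $K=Cu^{2d-1}\ge1$. For $u\ge1$ the corresponding $\beta$ is bounded in terms of $d$. Thus $\P(Z_I\ge u\sigma)\le Cu^{2d-2}e^{-u^2/2}$, as required.
\end{proof}

\subsection{Optimality}

\begin{theorem}[Matching Lower Bounds]\label{thm:opt}
Fix any $\kappa\ge1$ and let
\[
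P_d(v):=\liminf_{n\to\infty}\sup_{\nu\in\mathcal M_n(\kappa)}\P\big(D_n\ge v\sqrt{\kappa/n}\big).
\]
\begin{enumerate}
\item[(a)] For all $v>0$, we have $P_1(v)\ge\max\{e^{-2v^2},\,2e^{-2v^2}-2e^{-8v^2}\}$.
\item[(b)] There are $c_d,v_d>0$, depending only on $d$, with $P_d(v)\ge c_dv^{2(d-1)}e^{-2v^2}$ for all $v\ge v_d$.
\item[(c)] For no $u\ge0$ can the right side in Theorem \ref{thm:mcd} be replaced by a number below $\bar\Phi(u)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:limit} to finitely many orthants and $O=\{z:\max_l|z_l|>v\}$. Exhausting the rational corners gives
\[
P_d(v)\ge\P\Big(\sup_{x\in[0,1]^d}|B((-\infty,x])|>v\Big).
\]
The process on the right is the pinned Brownian sheet, taken with continuous paths. For $d=1$ it is the Brownian bridge. Its one-sided tail is $e^{-2v^2}$ and its two-sided tail is $2\sum_{j\ge1}(-1)^{j-1}e^{-2j^2v^2}$, which gives (a). \citet{ab} proved that the supremum of the pinned sheet exceeds $v$ with probability at least $c_dv^{2(d-1)}e^{-2v^2}$ for large $v$, which gives (b). For (c), take $f=N(A)$ with $U(A)=1/2$, so that $\sigma=\sqrt{\kappa n}/2$. Then apply Lemma \ref{lem:limit} with $O=(u/2,\infty)$, noting that $B(A)\sim\mathcal N(0,1/4)$.
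\end{proof}

\section{Conclusion}\label{sec:conclusion}

Under $\kappa$-ATE, the empirical CDF obeys the classical tail bounds with $n$ replaced by $n/\kappa$, up to a factor that depends only on the dimension of the observations. The mixtures of Section \ref{sec:ate} show that no larger effective sample size is possible for any $\kappa$.

We have not determined the best numerical constants. By Theorems \ref{thm:dkw} and \ref{thm:opt}(a), the best prefactor in \eqref{eq:main} lies between $2$ and $2000$ for every $\kappa$, and we do not know whether Massart's value $2$ is valid under ATE. The best dependence of $C_d$ on $d$ also remains open.

\section{Appendix}

\subsection{Auxiliary Results}

The following inequality comes from the transport proof of the Gaussian log-Sobolev inequality by \citet{cordero}, once one keeps track of the bound on the displacement.

\begin{auxiliary}[Log-Sobolev Inequality on a Cube]\label{aux:lsi}
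Let $\pi$ be the law $\mathcal N(0,\tau I_m)$ conditioned on $Q=[-R,R]^m$. Every smooth $g:Q\to(0,\infty)$ satisfies
\[
\Ent_\pi(g)\le\int_Q\max_{z\in2Q}\Big(z\T\nabla g-g\,\frac{\|z\|_2^2}{2\tau}\Big)\,d\pi.
\]
\end{auxiliary}

\begin{proof}
The maximum splits into a sum over coordinates, and $\pi$ is a product measure. By tensorization of entropy we may take $m=1$, and by homogeneity $\int g\,d\pi=1$. Let $\Psi$ be the increasing diffeomorphism of $[-R,R]$ that pushes $g\pi$ forward to $\pi$, and put $z(x):=x-\Psi(x)$. Then $|z|\le2R$ and $z(\pm R)=0$. The change of variables formula $g(x)e^{-x^2/(2\tau)}=e^{-\Psi(x)^2/(2\tau)}\Psi'(x)$ and the bound $\log\Psi'\le\Psi'-1$ give
\[
\log g\le\frac{xz}\tau-\frac{z^2}{2\tau}-z'.
\]
Multiply by $g$ and integrate against $\pi$. Integration by parts shows that $\int g\,(xz/\tau-z')\,d\pi=\int zg'\,d\pi$. Hence $\Ent_\pi(g)\le\int(zg'-gz^2/(2\tau))\,d\pi$, which proves the claim.
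\end{proof}

\begin{thebibliography}{99}

\bibitem[Adler and Brown(1986)]{ab}
R.~J. Adler and L.~D. Brown (1986). Tail behaviour for suprema of empirical processes. \emph{Ann. Probab.} 14, 1--30.

\bibitem[Ascolani et~al.(2026)]{alz}
F.~Ascolani, H.~Lavenant and G.~Zanella (2026). Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858.

\bibitem[Bauerschmidt and Bodineau(2019)]{bb}
R.~Bauerschmidt and T.~Bodineau (2019). A very simple proof of the LSI for high temperature spin systems. \emph{J. Funct. Anal.} 276, 2582--2588.

\bibitem[Bobkov and G\"otze(2010)]{bg}
S.~G. Bobkov and F.~G\"otze (2010). Concentration of empirical distribution functions with applications to non-i.i.d.\ models. \emph{Bernoulli} 16, 1385--1414.

\bibitem[Boucheron et~al.(2013)]{blm}
S.~Boucheron, G.~Lugosi and P.~Massart (2013). \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press.

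\bibitem[Caputo et~al.(2015)]{cmt}
P.~Caputo, G.~Menz and P.~Tetali (2015). Approximate tensorization of entropy at high temperature. \emph{Ann. Fac. Sci. Toulouse Math.} 24, 691--716.

\bibitem[Chen et~al.(2026)]{clw}
Z.~Chen, Y.~Liang and X.~Wang (2026). Uniform convergence and optimal agnostic learning under Dobrushin dependence. arXiv:2612.24970.

\bibitem[Cordero-Erausquin(2002)]{cordero}
D.~Cordero-Erausquin (2002). Some applications of mass transport to Gaussian-type inequalities. \emph{Arch. Ration. Mech. Anal.} 161, 257--269.

\bibitem[Dvoretzky et~al.(1956)]{dkw}
A.~Dvoretzky, J.~Kiefer and J.~Wolfowitz (1956). Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. \emph{Ann. Math. Statist.} 27, 642--669.

\bibitem[Jerison(2026)]{jerison}
D.~C. Jerison (2026). A data-dependent DKW inequality for regenerative Markov chains. arXiv:2606.30866.

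\bibitem[Kontorovich and Weiss(2014)]{kw}
A.~Kontorovich and R.~Weiss (2014). Uniform Chernoff and Dvoretzky--Kiefer--Wolfowitz-type inequalities for Markov chains and related processes. \emph{J. Appl. Probab.} 51, 1100--1113.

\bibitem[Marton(2013)]{marton}
K.~Marton (2013). An inequality for relative entropy and logarithmic Sobolev inequalities in Euclidean spaces. \emph{J. Funct. Anal.} 264, 34--61.

\bibitem[Massart(1990)]{massart}
P.~Massart (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.} 18, 1269--1283.

\bibitem[McDiarmid(1989)]{mcdiarmid}
C.~McDiarmid (1989). On the method of bounded differences. In \emph{Surveys in Combinatorics}, 148--188. Cambridge University Press.

\bibitem[Pinelis(2006)]{pinelis}
I.~Pinelis (2006). On normal domination of (super)martingales. \emph{Electron. J. Probab.} 11, 1049--1070.

\bibitem[Roth(2026)]{roth}
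V.~Roth (2026). On McDiarmid's inequality under dependence via approximate tensorization of entropy. arXiv preprint, June 2026.

\bibitem[Talagrand(1994)]{tal94}
M.~Talagrand (1994). Sharper bounds for Gaussian and empirical processes. \emph{Ann. Probab.} 22, 28--76.

\bibitem[Talagrand(1995)]{tal95}
M.~Talagrand (1995). The missing factor in Hoeffding's inequalities. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 31, 689--702.

\bibitem[Zou and Vershynin(2026)]{zv}
G.~Zou and R.~Vershynin (2026). On the subgaussianity of quantized linear maps: an AI-assisted note. arXiv:2605.27563.

\end{thebibliography}

\end{document}
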